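# Admissibility of multiplicative bias correction for discrete kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Harfouche et al. (2018) combined two multiplicative bias correction (MBC) techniques with four discrete kernels. This paper asks whether the eight resulting estimators can be improved without raising the mean integrated squared error at any probability mass function. We consider their normalized versions, with a nonrandom bandwidth $h$, on a finite support of at least three cells; the triangular kernel has arm at least two. For every sample size $n\ge4$, exactly one of the eight is admissible: the Terrell–Scott correction of the Dirac discrete uniform kernel, which is a posterior mean. It extends to admissible, strictly positive estimators with bias $O(h^k)$, for any $k$, at positive mass functions when $h\to0$ subexponentially. Each of the other seven is dominated by an explicit estimator. For large $n$, and $h$ between $1/n$ and a fixed bandwidth, each is also dominated by an estimator whose bias is uniformly $O(\sqrt{\log n/n})$. This order is the best possible for the Jones–Linton–Nielsen correction of the Dirac discrete uniform kernel with fixed $h$.

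**Keywords** Admissibility · Bayes estimator · Discrete kernel · Lower bound · Mean integrated squared error · Multiplicative bias correction

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown probability mass function (pmf) $f$ on $\mathbb T=\{1,\dots,m\}$. A discrete kernel $K_h$ with bandwidth $h$ gives the estimator

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x,X_i).$$

Harfouche et al. (2018) applied to $\hat f_h$ the corrections of Terrell and Scott (1980) (TS) and Jones et al. (1995) (JLN), in order to lower its bias from $O(h)$ to $O(h^2)$ while keeping it nonnegative. Lowering the bias further is trivial in itself, since the relative frequencies are unbiased. They lose, however, the benefit of smoothing at the pmfs where smoothing helps. We therefore ask how far an MBC estimator can be improved if its mean integrated squared error (MISE) may not increase at any pmf.

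Earlier work on this kind of question concerns linear estimators. The relative frequencies are admissible (Alam 1979). The uncorrected estimator of Aitchison and Aitken (1976) is a Dirichlet posterior mean; see Fienberg and Holland (1973), and Kiefer and Racine (2009) for further links between discrete kernels and Bayes models. Cline (1988) characterized the continuous kernel estimators that are admissible among kernel estimators. West (1991), Berti et al. (2023) and Sariev and Savov (2023) studied when linear kernel rules are coherent predictive distributions. On a finite sample space, admissible estimators are stepwise Bayes (Brown 1981), but this does not say whether a given nonlinear formula is of that type. We know of no admissibility or domination result for MBC estimators.

We settle the question for the eight normalized estimators of Harfouche et al. (2018), with $m\ge3$, $n\ge4$ and nonrandom bandwidths in the ranges of Table 1. One of them is exactly Bayes, so none of its bias can be removed at no cost. The other seven are inadmissible. For large $n$, and $h$ between $1/n$ and a fixed bandwidth, all of their bias beyond the order $\sqrt{\log n/n}$ can be removed while the MISE decreases at every pmf. For one of the seven, with $h$ fixed, we prove a matching lower bound. We also construct admissible corrections of every order.

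Section 2 fixes the kernels and the criterion. Section 3 states the results, Sect. 4 gives an exact example, and Sect. 5 discusses extensions. The proofs are collected in the Appendix.

## 2 Discrete kernel estimator

Let $N=(N_1,\dots,N_m)$ be the vector of cell counts and put $p=N/n$. Regarding $K_h$ as an $m\times m$ matrix, we have $\hat f_h=K_hp$. Table 1 lists the Dirac discrete uniform (DDU), discrete triangular (DT), Wang–van Ryzin (WVR) and Li–Racine (LR) kernels. We call the last three *ordered*.

**Table 1** Discrete kernels, with $j=|x-y|$

| Kernel $L$ | $K_h(x,y)$ | Range of $h$ |
|---|---|---|
| DDU (Aitchison and Aitken 1976) | $1-h$ if $j=0$; $h/(m-1)$ otherwise | $(0,(m-1)/m)$ |
| DT, integer arm $a\ge2$ (Kokonendji et al. 2007) | $\{(a+1)^h-j^h\}_+$ times a constant depending on $a,h$ | $(0,\infty)$ |
| WVR (Wang and van Ryzin 1981) | $1-h$ if $j=0$; $(1-h)h^j/2$ otherwise | $(0,1)$ |
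| LR (Racine and Li 2004) | $h^j$ | $(0,1)$ |

For the DDU kernel,

$$\hat f_h(x)\propto p(x)+\varepsilon,\qquad \varepsilon=\varepsilon(h)=\frac{h}{m-1-mh}.\tag{1}$$

Write $\Delta$ for the set of pmfs on $\mathbb T$, $e_x$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. An *estimator* is any function $g$ of the sample with values in $\mathbb R^m$, and

$$\mathrm{MISE}(g,f)=\mathbb E_f\|g-f\|^2.$$

We say that $g$ *dominates* $\tilde f$ if $\mathrm{MISE}(g,f)\le\mathrm{MISE}(\tilde f,f)$ for all $f\in\Delta$, with strict inequality for some $f$. An estimator is *admissible* if no estimator dominates it. The Euclidean projection $\Pi$ onto $\Delta$ never increases the distance to a pmf.

## 3 Admissibility of MBC discrete kernel estimators

### 3.1 Estimators

Let $c\in(0,1)$. Throughout, $h$ is nonrandom and lies in the range given in Table 1. For the TS estimators, so does $h/c$. The normalized MBC estimators of Harfouche et al. (2018, Sect. 3.4) are the pmfs defined by

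$$\tilde f_{TS,L}(x)\propto\hat f_h(x)^{\frac1{1-c}}\,\hat f_{h/c}(x)^{-\frac c{1-c}},\tag{2}$$

$$\tilde f_{JLN,L}(x)\propto\hat f_h(x)\sum_{z:\,N_z>0}K_h(x,z)\frac{p(z)}{\hat f_h(z)}.\tag{3}$$

The right side of (2) is taken to be zero when $\hat f_h(x)=0$.

For the DDU kernel we also use a higher-order form of the geometric extrapolation of Terrell and Scott (1980). Let $h_j$ be the bandwidth with $\varepsilon(h_j)=j\varepsilon(h)$. For an integer $k\ge1$, define the pmf

$$\tilde f_k(x)\propto\prod_{j=1}^k\hat f_{h_j}(x)^{(-1)^{j-1}\binom kj}.\tag{4}$$

### 3.2 Estimators that cannot be improved

**Theorem 1** *Let $m\ge2$, $n\ge1$ and $\tilde f=\tilde f_{TS,DDU}$. There is a prior $\pi$ on the strictly positive pmfs, depending on $m,n,h,c$, whose posterior mean is $\tilde f$. Consequently, every estimator $g$ satisfies*

$$\sup_{f\in\Delta}\{\mathrm{MISE}(g,f)-\mathrm{MISE}(\tilde f,f)\}\ \ge\ \int\mathbb E_f\|g-\tilde f\|^2\,d\pi(f).\tag{5}$$

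*The right side is positive unless $g=\tilde f$ for every sample. In particular, $\tilde f$ is admissible.*

*Proof* See the Appendix.

The order of the bias can be raised indefinitely without losing this property or the positive mass on empty cells.

**Theorem 2** *Let $m\ge2$ and $k\ge1$.*

*(i) For all $n$ and $h$, the conclusions of Theorem 1 hold for $\tilde f_k$, with a prior depending on $m,n,h,k$.*

*(ii) For every sample and every $x$, $\tilde f_k(x)\ge c_kh/(m-1)$, where $c_k>0$ depends only on $k$.*

*(iii) Let $f$ be fixed and strictly positive. If $n\to\infty$, $h\to0$ and $\log(1/h)=o(n)$, then*

$$\mathrm{bias}(\tilde f_k(x))=O(h^k),\qquad \mathrm{Var}(\tilde f_k(x))=\frac{f(x)\{1-f(x)\}}n+o\Big(\frac1n\Big).$$

*Proof* See the Appendix.

Property (ii) fails for the additive analogue of (2). Indeed, for the DDU kernel, $(\hat f_h-c\hat f_{h/c})/(1-c)$ is simply $p$.

### 3.3 Estimators that can be improved

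Let $m\ge3$, and let $\tilde f$ be a pmf-valued function of the counts. For a count vector $B$ with total $n-1$ and for $x,y\in\{1,2,3\}$, let $q_{xy}(B)$ be the value of $\tilde f(y)$ at the counts $B+e_x$. Put

$$M(B)=\begin{pmatrix}q_{12}&0&-q_{13}\\-q_{21}&q_{23}&0\\0&-q_{32}&q_{31}\end{pmatrix},\qquad D(B)=\det M(B)=q_{12}q_{23}q_{31}-q_{13}q_{32}q_{21}.$$

The equation $D=0$ is Kolmogorov's cycle condition. For a posterior mean it reflects the symmetry of two-step predictive probabilities; compare Fortini et al. (2000). We turn a failure of this condition into a better estimator. Define

$$(\omega_{12},\omega_{23},\omega_{31})^\top=D(B)\,\mathrm{adj}\{M(B)\}\,(1,1,1)^\top,$$

where adj denotes the adjugate. Complete $\omega(B)$ to an antisymmetric $m\times m$ matrix whose remaining entries are zero, and set

$$d(y)=\sum_{x\le3:\,N_x>0}p(x)\,\omega_{xy}(N-e_x),\qquad g^*=\Pi\Big(\tilde f-\frac d{18}\Big).\tag{6}$$

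**Theorem 3** *Let $m\ge3$.*

*(i) For every such $\tilde f$ and every $f\in\Delta$, with $B$ multinomial with parameters $n-1$ and $f$,*

$$\mathrm{MISE}(g^*,f)\le\mathrm{MISE}(\tilde f,f)-\frac{f(1)+f(2)+f(3)}{18}\,\mathbb E_f\{D(B)^2\}.\tag{7}$$

*(ii) For the six estimators (2) and (3) with an ordered kernel, $D((n-1)e_1)>0$ whenever $n\ge2$. For $\tilde f_{JLN,DDU}$, $D((n-2)e_1+e_2)>0$ whenever $n\ge4$.*

*For these sample sizes, each of the seven estimators is therefore dominated by its $g^*$, strictly at every strictly positive pmf.*

*Proof* See the Appendix.

### 3.4 How much bias can be removed

The gain in (7) may be very small. It is nevertheless enough to pay for a large change in the estimator. Define the least maximal bias that can be reached at no cost in MISE:

$$\beta_n(\tilde f)=\inf\Big\{\sup_{f\in\Delta}\|\mathbb E_fg-f\|\ :\ \mathrm{MISE}(g,f)\le\mathrm{MISE}(\tilde f,f)\text{ for all }f\in\Delta\Big\}.$$

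**Theorem 4** *Fix $m\ge3$, one of the seven estimators of Theorem 3(ii) with its constants $a$ and $c$, and a bandwidth $h_0$ permitted in Sect. 3.1.*

*(i) There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $1/n\le h\le h_0$ and $\tau_n=C\sqrt{\log n/n}$. Then some pmf-valued estimator $g$ satisfies*

$$\mathrm{MISE}(g,f)<\mathrm{MISE}(\tilde f,f)\quad\text{for all }f\in\Delta,\qquad \|g-p\|\le\tau_n\quad\text{for every sample},$$

*and $g=p$ whenever $\|\tilde f-p\|>\tau_n$. In particular,*

$$\beta_n(\tilde f)\le\tau_n,\qquad \sup_{f\in\Delta}\mathrm{MISE}(g,f)\le(\tau_n+n^{-1/2})^2.$$

*(ii) For $\tilde f=\tilde f_{JLN,DDU}$ with $h$ fixed, there is $c_0>0$ such that $\beta_n(\tilde f)\ge c_0\sqrt{\log n/n}$ for all large $n$.*

*Proof* See the Appendix.

**Remark 1** At $f=e_1$ the sample is deterministic. For $h\le h_0$, (2) then gives cell 2 a mass of order $h$, and (3) gives it a mass of order $h^2$. For fixed $h$, the maximal bias and maximal MISE of all eight estimators thus stay bounded away from zero. For seven of them, Theorem 4 makes both tend to zero at no cost. For $\tilde f_{TS,DDU}$, Theorem 1 shows that no reduction at all is free.

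## 4 An exact illustration

Take the DDU kernel with $m=3$, $n=4$, $h=2/7$ and $c=1/2$. Then

$$\tilde f_{TS,DDU}(x)\propto\frac{(N_x+1)^2}{N_x+8}.$$

Let $W_1,W_2,W_3$ be independent, each the product of a standard exponential variable and an independent $\mathrm{Beta}(1,7)$ variable. A prior for Theorem 1 is the law of $(W_1,W_2,W_3)/\sum W_x$ after reweighting by $(\sum W_x)^5$.

Table 2 gives the JLN estimates at the three samples obtained by adding one observation to $B=(2,1,0)$.

**Table 2** Values of $\tilde f_{JLN,DDU}$

| Counts | $(3,1,0)$ | $(2,2,0)$ | $(2,1,1)$ |
|---|---|---|---|
| Estimate | $(68,26,5)/99$ | $(9,9,1)/19$ | $(39,22,22)/83$ |

Here

$$D(B)=\frac{26\cdot1\cdot39-5\cdot22\cdot9}{99\cdot19\cdot83}=\frac{24}{156123}>0.$$

By (7), these three estimates alone prove that the estimator is inadmissible.

## 5 Conclusion

For $m\ge3$ and $n\ge4$, the TS correction of the DDU kernel is the only admissible estimator among the eight in (2) and (3). Its admissibility persists for the corrections (4) of every order.

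The proof of Theorem 3 for ordered kernels uses only three cells. It therefore also proves inadmissibility on $\mathbb N$ and $\mathbb Z$, with the projection in (6) omitted. It applies as well to the multivariate estimators suggested by Harfouche et al. (2018), normalized and built from a product of two or more identical DDU kernels. One uses the cells $(1,1,1,\dots)$, $(2,1,1,\dots)$ and $(2,2,1,\dots)$, for which $v=u^2$ in the notation of the Appendix. Thus, for $n\ge2$, even the TS estimator becomes inadmissible in dimension two.

Data-driven bandwidths are not covered. The constants in Theorem 4(i) have not been optimized, and we make no claim of practical gains at moderate $n$. We do not know whether the logarithm in that theorem is needed for the ordered kernels.

## Appendix

### Proof of Theorem 1

The first half of the following proof is the Lévy–Khintchine description of infinitely divisible moment sequences; see Berg (2007, Theorem 1.4). His Theorems 5.1 and 5.2 already supply the moment sequence needed for (2). The second half adapts to a fixed sample size the representation of a Poisson posterior mean as a ratio of moments (Robbins 1956).

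**Lemma 1** *Let $b_1,\dots,b_k>0$ and $w_1,\dots,w_k\in\mathbb R$ satisfy $H(t):=\sum_jw_je^{-b_jt}\ge0$ for all $t>0$. Put $\alpha(s)=\prod_j(s+b_j)^{w_j}$. Then $\alpha(N_x)/\sum_y\alpha(N_y)$ is the posterior mean of $f(x)$ under a prior on the strictly positive pmfs.*

*Proof* Frullani's integral gives

$$\log\frac{\alpha(s)}{\alpha(0)}=\int_0^\infty(1-e^{-st})\frac{H(t)}t\,dt.$$

Let $\mu_0=1$ and $\mu_r=\alpha(0)\cdots\alpha(r-1)$. Summing over $s=0,\dots,r-1$, we obtain

$$\log\frac{\mu_r}{\alpha(0)^r}=\int_0^\infty\{e^{-rt}-1+r(1-e^{-t})\}\,\nu(dt),\qquad \nu(dt)=\frac{H(t)\,dt}{t(1-e^{-t})}.$$

The measure $\nu$ is nonnegative, is carried by $(0,\infty)$, and integrates $\min(1,t^2)$. Hence there is a real infinitely divisible variable $Z$ such that the last integral equals $\log\mathbb Ee^{-rZ}$ for all $r\ge0$ (Sato 1999, Theorems 8.1 and 25.17). The variable $W=\alpha(0)e^{-Z}$ is positive and has moments $\mu_r$.

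Take independent copies $W_1,\dots,W_m$ with sum $S$, and define

$$\pi(E)=\frac{\mathbb E\big[S^{n+1}\,\mathbb I\{(W_1,\dots,W_m)/S\in E\}\big]}{\mathbb ES^{n+1}}.$$

Since $\sum_yN_y=n$, the powers of $S$ cancel in the numerator, and

$$\int f(x)\prod_yf(y)^{N_y}\,d\pi(f)=\frac{\mathbb E\big[W_x\prod_yW_y^{N_y}\big]}{\mathbb ES^{n+1}}=\alpha(N_x)\,\frac{\prod_y\mu_{N_y}}{\mathbb ES^{n+1}}.$$

Dividing by the sum over $x$ gives the posterior mean. □

By (1), $\tilde f_{TS,DDU}$ has the form in Lemma 1, with $b_1=n\varepsilon(h)<b_2=n\varepsilon(h/c)$ and

$$H(t)=\frac{e^{-b_1t}-ce^{-b_2t}}{1-c}>0.$$

For a posterior mean $\tilde f$ and any estimator $g$, conditioning on the sample gives

$$\int\{\mathrm{MISE}(g,f)-\mathrm{MISE}(\tilde f,f)\}\,d\pi(f)=\int\mathbb E_f\|g-\tilde f\|^2\,d\pi(f).\tag{8}$$

This implies (5). Every sample has positive probability under every strictly positive pmf, which gives the remaining assertions. □

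### Proof of Theorem 2

*Admissibility.* Put $w_j=(-1)^{j-1}\binom kj$ and $b_j=jn\varepsilon$. Then $H(t)=1-(1-e^{-n\varepsilon t})^k>0$, so Lemma 1 and (8) prove (i).

*Positivity.* We have $\tilde f_k(x)\propto\psi(p(x))$, where $\psi(s)=\prod_j(s+j\varepsilon)^{w_j}$. This function is increasing, because

$$\frac{\psi'(s)}{\psi(s)}=\int_0^\infty e^{-st}\{1-(1-e^{-\varepsilon t})^k\}\,dt>0.$$

Since $\sum_jw_j=1$, for $s>0$ we also have

$$\log\frac{\psi(s)}s=\int_0^\infty e^{-st}(1-e^{-\varepsilon t})^k\,\frac{dt}t.\tag{9}$$

The right side lies between $0$ and $(k-1)!(\varepsilon/s)^k$, and its derivative has modulus at most $k!\,\varepsilon^k/s^{k+1}$. Using (9) for $s\ge\varepsilon$ and monotonicity for $s<\varepsilon$, we get $s\le\psi(s)\le s+C_k\varepsilon$ for all $s\ge0$. Therefore

$$\tilde f_k(x)\ge\frac{\psi(0)}{1+C_km\varepsilon}.$$

Now $\psi(0)=\varepsilon\prod_jj^{w_j}$ and $\varepsilon/(1+m\varepsilon)=h/(m-1)$, which proves (ii).

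*Bias and variance.* Write $\tilde f_k=p+r(p)$, where $r$ is defined on all of $\Delta$ and $\|r\|\le\sqrt2$. By (9), $r$ and its first derivatives are $O(h^k)$ on the convex set

$$G=\{p\in\Delta:\ p(x)\ge f(x)/2\text{ for all }x\}.$$

Chernoff's bound gives $\Pr(p\notin G)\le\sum_xe^{-nf(x)/8}$, which is both $o(h^k)$ and $o(1/n)$. Hence $\mathbb E_fr(p)=O(h^k)$ and

$$\mathbb E_f\|r(p)-r(f)\|^2=O(h^{2k}/n)+o(1/n)=o(1/n).$$

Since $p(x)$ is unbiased with variance $f(x)\{1-f(x)\}/n$, (iii) follows. □

### Proof of Theorem 3

#### The risk inequality

Since $M\,\mathrm{adj}(M)=DI$, we have $\sum_{y\le3}\omega_{xy}q_{xy}=D^2$ for $x=1,2,3$. Every cofactor of $M$ is, up to sign, a product of two numbers in $[0,1]$. Thus $|\omega_{xy}|\le3|D|$ and $\sum_y\omega_{xy}^2\le18D^2$.

We use the elementary multinomial identity

$$\mathbb E_f\{p(x)\,G(N-e_x)\}=f(x)\,\mathbb E_fG(B),$$

valid for any function $G$; see Hudson (1978) for the use of such identities in improving estimators. Put $\Gamma(f)=\{f(1)+f(2)+f(3)\}\,\mathbb E_f\{D(B)^2\}$. The identity and the antisymmetry of $\omega$ give

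$$\mathbb E_f\langle f,d\rangle=\sum_{x,y}f(x)f(y)\,\mathbb E_f\omega_{xy}(B)=0,\qquad \mathbb E_f\langle\tilde f,d\rangle=\Gamma(f).\tag{10}$$

By Jensen's inequality, $\|d\|^2\le18\sum_{x\le3}p(x)D(N-e_x)^2$. Hence $\|d\|^2\le18$ and $\mathbb E_f\|d\|^2\le18\,\Gamma(f)$. It follows that

$$\mathbb E_f\|\tilde f-d/18-f\|^2\le\mathrm{MISE}(\tilde f,f)-\tfrac{2}{18}\Gamma(f)+\tfrac1{18}\Gamma(f).$$

Projecting onto $\Delta$ proves (7).

#### Notation for part (ii)

Let $A=A_h=K_h/K_h(1,1)$. Its diagonal entries equal 1, and its other entries lie in $[0,1)$ and are nondecreasing in $h$. Put

$$u=A(1,2)=A(2,3),\qquad v=A(1,3),$$

so that $0<v\le u<1$. The estimators (2) and (3) are proportional, respectively, to

$$\varphi(y)=(A_hN)_y^{\frac1{1-c}}(A_{h/c}N)_y^{-\frac c{1-c}},\qquad \varphi(y)=(AN)_y\sum_{z:\,N_z>0}A(y,z)\frac{N_z}{(AN)_z}.\tag{11}$$

All the $q_{xy}$ are positive, and $D(B)$ has the sign of

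$$F(B)=\log\frac{q_{12}q_{23}q_{31}}{q_{13}q_{32}q_{21}}.$$

Normalizing constants cancel in $F$, so $F$ may be computed from (11). The contributions of the factors of $\varphi$ add.

#### TS with an ordered kernel

Let $t=n-1\ge1$, $B=te_1$ and $r=u/v>1$. The factor $(A_hN)_y$ contributes

$$F_h=\log\frac{(t+r)(t+v)}{(t+1)(t+rv)}=\log\Big\{1+\frac{t(r-1)(1-v)}{(t+1)(t+u)}\Big\}>0.\tag{12}$$

As a function of $(r,v)\in(1,\infty)\times(0,1)$, this has partial derivatives

$$\frac{t(1-v)}{(t+r)(t+rv)}>0,\qquad -\frac{t(r-1)}{(t+v)(t+rv)}<0.$$

As $h$ increases, $v$ increases and $r$ decreases. Indeed, $r=1/h$ for WVR and LR. For DT,

$$r=\frac{1-e^{-l_1h}}{1-e^{-l_2h}},\qquad l_j=\log\frac{a+1}j.$$

Its logarithmic derivative is negative, because $l_1>l_2>0$ and $l/(e^{lh}-1)$ decreases in $l$. Thus $F_{h/c}\le F_h$, and

$$F(B)=\frac{F_h-cF_{h/c}}{1-c}\ge F_h>0.$$

#### JLN with an ordered kernel

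Keep $B=te_1$. Let $R_{xy}$ be the sum in (11) at $N=B+e_x$, and put

$$\rho(w)=\frac{w(t+w)}{t(tw+1)},$$

which increases in $w>0$. Direct substitution gives

$$\frac{R_{12}}{R_{13}}=\frac uv,\qquad \frac{R_{23}}{R_{21}}=\frac{v+\rho(u)}{1+\rho(u)},\qquad \frac{R_{31}}{R_{32}}=\frac vu\cdot\frac{1+\rho(v)}{v+\rho(v)}.$$

The product of these ratios exceeds 1, because $u>v$ and $(v+\rho)/(1+\rho)$ increases in $\rho$. Hence $F(B)>F_h>0$.

#### JLN with the DDU kernel

Here $K_h(x,y)$ is proportional to $\mathbb I\{x=y\}+\varepsilon$. With $b=n\varepsilon$, formula (3) becomes

$$\tilde f(y)\propto1+\lambda N_y,\qquad \lambda=\frac1b\Big(1+\frac1{\varepsilon S}\Big),\qquad S=\sum_z\frac{N_z}{N_z+b}.\tag{13}$$

Since $\varepsilon S<\varepsilon n/b=1$, we have $\lambda>2/b$.

Now let $t=n-2\ge2$ and $B=te_1+e_2$. Write $S_x$ and $\lambda_x$ for the values at $B+e_x$. Adding an observation to cell $x$ increases $S$ by $b/\{(B_x+b)(B_x+b+1)\}$. Therefore $S_1<S_2<S_3$, and

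$$\lambda_x-\lambda_3=\frac{S_3-S_x}{b\varepsilon S_xS_3},\qquad S_3-S_x=\frac{B_x(B_x+2b+1)}{(b+1)(B_x+b)(B_x+b+1)}.\tag{14}$$

By (13), $e^{F(B)}=(1+X)/(1+Y)$, where

$$X=\frac{\lambda_1-\lambda_3}{1+\lambda_3},\qquad Y=\frac{t(\lambda_2-\lambda_3)}{1+t\lambda_3}>0.$$

From (14),

$$\frac XY=\frac{S_2}{S_1}\cdot\frac{(t+2b+1)(b+2)}{2(t+b)(t+b+1)}\cdot\frac{1+t\lambda_3}{1+\lambda_3}.$$

The first factor exceeds 1. The last exceeds $(b+2t)/(b+2)$, since $\lambda_3>2/b$ and $t>1$. Hence

$$\frac XY>\frac{(t+2b+1)(b+2t)}{2(t+b)(t+b+1)}=1+\frac{b(t-1)}{2(t+b)(t+b+1)}>1,\tag{15}$$

and $F(B)>0$. □

### Proof of Theorem 4

#### Upper bound

We first obtain a gain of at least a fixed power of $1/n$ at every $f$, and then spend it on replacing the estimate by $p$. Throughout, $n$ is large and $1/n\le h\le h_0$. The constants $C$ may change from line to line and depend only on the quantities fixed in the theorem.

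*Step 1: cells near an observation.* We have $v\ge n^{-C}$. Suppose $N_z\ge1$ and $|y-z|\le2$. Then the two expressions in (11) are at least $v^{1/(1-c)}n^{-c/(1-c)}$ and $v^2/n$, respectively. At every cell they are at most $mn$, since $A_h\le A_{h/c}$ entrywise and $N_z\le(AN)_z\le n$. Thus there is $\eta=n^{-C}$ such that

$$\tilde f(y)\ge\eta\quad\text{whenever }y\text{ is within distance 2 of an occupied cell.}\tag{16}$$

In particular $q_{xy}\ge\eta$. By the mean value theorem, $|D(B)|\ge\eta^3|F(B)|$ for every count vector $B$.

*Step 2: one point where $F$ is not small.* Let $B^w$ be the count vector in Theorem 3(ii). We claim that $F(B^w)\ge n^{-C}$.

For ordered kernels this follows from (12), since $r-1$ and $1-v$ are at least their values at $h_0$. For DDU, we have $1/m\le b\le Cn$ and $1/(1+b)\le S_x\le m$. Then (13) and (14) give $n^{-C}\le Y\le n^C$, and (15) gives the claim.

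Formula (11) also defines $F$ at real vectors $B$ with positive coordinates. For small $\iota>0$, set

$$B^*=B^w+\sum_{z=2}^m\iota^z(e_z-e_1).$$

Consider the effect of this change on (11) at $N=B+e_x$, for $x,y\le3$:

- The linear forms $(A_hN)_y$ and $(A_{h/c}N)_y$ stay in $[v,n]$ and change by at most $C\iota$.
- If $N_z\ge1$ before the change, the ratio $N_z/(AN)_z$ changes by at most $C\iota$.
- If $N_z=0$ before the change, the new ratio is at most $\iota^z/(u\iota^{z-1})=\iota/u$.

With the lower bounds of Step 1, it follows that taking $\iota$ to be a sufficiently high fixed power of $1/n$ ensures $F(B^*)\ge n^{-C}$. Fix this $\iota$. Then $B^*$ belongs to the convex set

$$\Omega=\Big\{B\in\mathbb R^m:\ \sum_zB_z=n-1,\ \min_zB_z\ge\iota^m\Big\}.$$

*Step 3: such points occur near every count vector.* On $\Omega$, the function $F$ is a linear combination, with fixed coefficients, of the logarithms of at most 12 polynomials. Each has degree at most $m+1$ and takes values in $[n^{-C},n^C]$ on $\Omega$. For TS these polynomials are the linear forms in (11). For JLN, multiply $\varphi(y)$ by $\prod_z(AN)_z$, a factor that cancels in $F$. Let $P$ be the product of the polynomials, and put $J=12(m+1)$, so that $\deg P\le J$.

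Let $B^0$ be any count vector with total $n-1$, and let $y$ be a cell with the largest count. Use the $B_z$, $z\ne y$, as coordinates on $\Omega$. For large $n$, the grid

$$\Lambda=\Big\{B^0+\sum_{z\ne y}j_z(e_z-e_y):\ j_z\in\{1,\dots,2J\}\Big\}$$

consists of count vectors in $\Omega$. Put $\mu=\max_\Lambda|F|$.

For $z\ne y$, the function $Q_z=P\,\partial_zF$ is a polynomial of degree less than $J$. On each grid line in direction $z$, apply the mean value theorem on the intervals $2i-1\le j_z\le2i$, for $i=1,\dots,J$. This gives $J$ points, at mutual distance at least 1, at which $|Q_z|\le n^C\mu$. Lagrange interpolation along each line then gives $|Q_z|\le n^C\mu$ on $\Lambda$.

The coordinates on $\Omega$ are at most $n$, so tensor-product Lagrange interpolation on $\Lambda$ gives $|Q_z|\le n^C\mu$ throughout $\Omega$. Dividing by $P$ and integrating along a segment from a point of $\Lambda$ to $B^*$, we get $|F(B^*)|\le n^C\mu$. Steps 1 and 2 now yield

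$$\max_{B\in\Lambda}|D(B)|\ge n^{-C},\quad\text{uniformly in }B^0.\tag{17}$$

*Step 4: pmfs away from the boundary.* Put $\zeta=\eta/(2m^2)$ and $f_*=\zeta^m/(4n)$. Suppose that $\min_xf(x)\ge f_*$.

Some count vector $B^0$ with total $n-1$ has probability at least $n^{-m}$. Moving one observation to another cell multiplies the probability by at least $f_*/n$. Every point of the corresponding grid $\Lambda$ is reached in at most $2Jm$ moves. By (10) and (17), there is $\kappa=n^{-C}\le1/n$ such that

$$\mathbb E_f\langle\tilde f-f,d\rangle=\Gamma(f)\ge\kappa\qquad\text{if }\min_xf(x)\ge f_*.\tag{18}$$

*Step 5: pmfs near the boundary.* Let $Z$ be the set of empty cells. Put $P_j=\Pr_f(|Z|=j)$ and

$$d'(x)=\zeta^{|Z|}\,\mathbb I\{x\in Z\}.$$

If $Z$ is nonempty, some empty cell is adjacent to an occupied one, so $\sum_{x\in Z}\tilde f(x)\ge\eta$ by (16).

Given $N$ and $x\in Z$, let $y$ be the first cell with the largest count. As $n>m$, we have $N_y\ge2$. The vector $N'=N-e_y+e_x$ has one empty cell fewer, and

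$$f(x)\Pr\nolimits_f(N)=\frac{f(y)}{N_y}\Pr\nolimits_f(N')\le\Pr\nolimits_f(N').$$

Each $N'$ arises from at most $m^2$ pairs $(N,x)$. Hence, for $j\ge1$,

$$\mathbb E_f\Big[\mathbb I\{|Z|=j\}\sum_{x\in Z}f(x)\Big]\le m^2P_{j-1}.$$

Since $m^2\zeta=\eta/2$, we obtain

$$\mathbb E_f\langle\tilde f-f,d'\rangle\ge\sum_{j\ge1}\zeta^j(\eta P_j-m^2P_{j-1})\ge\frac\eta2\Big(\sum_{j\ge1}\zeta^jP_j-P_0\Big)\ge\frac\eta2(\zeta^m-2P_0).\tag{19}$$

The right side is always at least $-1$. Moreover $P_0\le n\min_xf(x)$, so it is at least $\eta\zeta^m/4$ when $\min_xf(x)<f_*$.

*Step 6: a uniform gain.* Let $\bar d=d+\kappa d'/2$ and $\xi=\kappa\eta\zeta^m/8$. By (18), (19) and $\Gamma\ge0$,

$$\mathbb E_f\langle\tilde f-f,\bar d\rangle\ge\xi\qquad\text{for all }f\in\Delta.$$

Also $\|\bar d\|\le V:=5+\sqrt m$. Define $g_1=\Pi(\tilde f-\xi V^{-2}\bar d)$. Expanding the square gives

$$\mathrm{MISE}(g_1,f)\le\mathrm{MISE}(\tilde f,f)-\xi^2/V^2\quad\text{for all }f\in\Delta.\tag{20}$$

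Here $\xi^2/V^2\ge n^{-C}$, and $\|g_1-\tilde f\|\le\xi/V\le1/n$.

*Step 7: removing the bias.* This step is in the spirit of the limited translation rules of Efron and Morris (1971). Let $\tau=C_1\sqrt{\log n/n}$. Put $g=g_1$ if $\|g_1-p\|\le\tau$, and $g=p$ otherwise.

If $\|p-f\|\le\tau/2$ and $\|g_1-p\|>\tau$, then $\|g_1-f\|>\tau/2\ge\|p-f\|$. So the replacement can increase the loss only when $\|p-f\|>\tau/2$, and then by at most 2. Hoeffding's inequality gives

$$\mathrm{MISE}(g,f)\le\mathrm{MISE}(g_1,f)+4m\,n^{-C_1^2/(2m)}.$$

For a large enough constant $C_1$, the last term is smaller than the gain in (20). Finally, $\|g-p\|\le\tau$ always, and $g=p$ if $\|\tilde f-p\|>\tau+1/n$. This proves (i) with $\tau_n=2\tau$. The bounds on the bias and the MISE follow from $\mathbb E_fp=f$ and $\mathbb E_f\|p-f\|^2\le1/n$.

#### Lower bound

We combine (8) with a change of measure, as in the constrained risk inequality of Brown and Low (1996). Now $h$ is fixed. Let $U$ be the uniform pmf. By (13),

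$$\tilde f=U+\Theta(p)(p-U),\qquad \Theta=\frac{n\lambda}{m+n\lambda},\qquad n\lambda=\frac1\varepsilon\Big(1+\frac1{\varepsilon S}\Big),\qquad S=\sum_z\frac{p(z)}{p(z)+\varepsilon}.$$

The function $\Theta:\Delta\to(0,1)$ is Lipschitz and does not depend on $n$. Put $\theta=\Theta(U)$ and $\ell=U+\theta(p-U)$. Then $\|\tilde f-\ell\|\le C\|p-U\|^2$.

The estimator $\ell$ is the posterior mean under the Dirichlet prior $\pi$ with all parameters equal to $n(1-\theta)/(m\theta)$. The fourth central moments of the beta and binomial laws give

$$\int\|f-U\|^4\,d\pi(f)=O(n^{-2}),\qquad \sup_f\mathbb E_f\|p-f\|^4=O(n^{-2}).$$

Let $g$ satisfy $\mathrm{MISE}(g,f)\le\mathrm{MISE}(\tilde f,f)$ for all $f$. All the bounds below are uniform in $g$. Applying (8) twice, with posterior mean $\ell$, gives

$$\int\mathbb E_f\|g-\ell\|^2\,d\pi(f)\le\int\mathbb E_f\|\tilde f-\ell\|^2\,d\pi(f)=O(n^{-2}).$$

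The event $E=\{\|g-\ell\|>n^{-1/2}\}$ therefore satisfies $\int\Pr_f(E)\,d\pi(f)=O(1/n)$. By Markov's inequality, there is a pmf $f_1$ with

$$\|f_1-U\|\le Cn^{-1/2},\qquad \Pr\nolimits_{f_1}(E)\le C/n.$$

Choose $f_2\in\Delta$ with $\|f_2-U\|=s_n:=\{\log n/(8mn)\}^{1/2}$. For large $n$,

$$\chi^2:=\sum_x\frac{\{f_2(x)-f_1(x)\}^2}{f_1(x)}\le4ms_n^2=\frac{\log n}{2n}.$$

The Cauchy–Schwarz inequality gives

$$\Pr\nolimits_{f_2}(E)^2\le\Pr\nolimits_{f_1}(E)\,(1+\chi^2)^n\le Cn^{-1/2}.$$

Both $\tilde f$ and $\ell$ lie on the segment from $U$ to $p$. Their MISE at $f_2$, and hence that of $g$, is at most $s_n^2+1/n$. Thus $\mathbb E_{f_2}\|g-\ell\|^2=O(s_n^2)$, and

$$\mathbb E_{f_2}\|g-\ell\|\le n^{-1/2}+O(s_n)\Pr\nolimits_{f_2}(E)^{1/2}=o(s_n).$$

Since $\|\mathbb E_{f_2}\ell-f_2\|=(1-\theta)s_n$, we conclude that

$$\|\mathbb E_{f_2}g-f_2\|\ge\{1-\theta-o(1)\}\,s_n.$$

This proves (ii). □
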